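# HOW MANY DICTIONARIES CAN ONE TRAINING SET IDENTIFY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $\ell^1$ dictionary learning when the training set is an unlabelled mixture of signal classes, each sparse in its own random orthonormal basis (ONB) of $\mathbb R^K$, while the criterion fits a single basis. We determine, with sharp constants as $K\to\infty$, when each of these bases is an exact local minimum. For Bernoulli–Gaussian signals with $S$ nonzero coefficients on average, up to $\frac23S^2$ bases can be identified at once, and no amount of data raises this capacity. For classes of equal size, searching among orthonormal instead of oblique bases doubles it. For other distributions the capacity is set by the first moment that differs from the Gaussian one. We find its largest possible order for every proportion $p$ of zeros: the exponent of $K$ is a step function of $p$ which grows like $\pi/p^2$.

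## 1. INTRODUCTION

Identifiability results in dictionary learning usually assume that one dictionary generated the data. Real training sets are often heterogeneous, and some algorithms therefore learn one sparsifying basis per cluster [18]. Suppose that we ignore the heterogeneity and ask the ordinary $\ell^1$ criterion for a single basis. It is not obvious that the basis of any class remains a local minimum, since almost all the samples are then dense in that basis. We ask how many of the bases survive, and how many samples they need.

For one class, Gribonval and Schnass [6] argue that $Kp^{-\gamma}$ samples, with $2\le\gamma\le3$, make an ONB a local minimum, even when the proportion $p$ of zeros is small. Later work covers oblique bases [7, 19], uniqueness of the sharp local minimum [17], global identifiability for a volume criterion [8], and outliers of limited total energy [5]. All of it concerns a single generating dictionary. The closest results on mixtures are for $\ell^1$ subspace fitting, by Lerman and Zhang [12] and by Tsakiris and Vidal [16]. Apart from special arrangements, their guarantees concern a dominant component. To our knowledge the capacity of the dictionary criterion has not been studied. Our conditions require no dominant class and are asymptotically necessary and sufficient.

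Several ideas are borrowed. The first-order condition comes from [6, 7]. Comparing a restoring force with crosstalk is the classical way to estimate the capacity of an associative memory [13, 10]. The fact that random projections of product measures are unusually close to Gaussian is due to Klartag and Sodin [9], with Edgeworth corrections in [1]; we prove a vector-valued expansion of this kind. Gaussian quadrature is used in [4] to build distributions which imitate a Gaussian.

## 2. LEARNING FROM A MIXTURE VIA $\ell^1$-MINIMISATION

Let $\mathbf\Phi_1,\dots,\mathbf\Phi_L$ be ONBs of $\mathbb R^K$ and let $X^\ell$ be a $K\times n_\ell$ coefficient matrix. We observe, without labels, the $N=\sum_\ell n_\ell$ columns of

$$Y=[\mathbf\Phi_1X^1,\dots,\mathbf\Phi_LX^L].$$

The learning criterion is

$$\mathcal C(\mathbf\Psi)=\|\mathbf\Psi^{-1}Y\|_1, \tag{1}$$

where $\|\cdot\|_1$ sums the absolute values of all entries. Unless stated otherwise, $\mathbf\Psi$ ranges over the *oblique bases*, the invertible matrices with unit columns. We write $\|\cdot\|$ for the Euclidean norm and $P_u$ for the orthogonal projection onto $u^\perp$. Powers of vectors are taken entrywise.

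## 3. LOCAL IDENTIFIABILITY CONDITION

Fix an ONB $\mathbf\Phi$ and let $\tilde y^i$ be the columns of $\mathbf\Phi^TY$. For $v\perp e_k$ put

$$D_k(v)=\sum_{i:\,\tilde y^i_k=0}|\langle v,\tilde y^i\rangle|+\sum_i\operatorname{sign}(\tilde y^i_k)\langle v,\tilde y^i\rangle. \tag{2}$$

For a matrix $\Delta$ with zero diagonal and rows $\Delta_k$, put $\mathcal D(\Delta)=\sum_kD_k(\Delta_k)$.

**Lemma 3.1 (cf. [6, 7])** *If $\mathcal D(\Delta)>0$ for every nonzero $\Delta$ with zero diagonal, then $\mathbf\Phi$ is a strict local minimum of (1). If $\mathcal D(\Delta)<0$ for some such $\Delta$, it is not a local minimum. Both statements hold among ONBs when $\Delta$ is restricted to be skew-symmetric.*

**Proof:** In either family the bases near $\mathbf\Phi$ can be parameterised by the stated matrices $\Delta$ so that $\mathbf\Psi^{-1}\mathbf\Phi=I+\Delta+O(\|\Delta\|^2)$. Then $\mathcal C(\mathbf\Psi)=\mathcal C(\mathbf\Phi)+\mathcal D(\Delta)+O(\|\Delta\|^2)$, and $\mathcal D$ is continuous and positively homogeneous. ∎

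We call $\mathbf\Phi$ *sharp* if $D_k(v)>0$ for all $k$ and all nonzero $v\perp e_k$. In the notation of [6], this says that each $X_ks_k^T$ is an interior point of the image of the unit cube under $\bar X_k$. A sharp ONB is a strict local minimum among oblique bases.

## 4. RANDOM MODEL ON THE MIXTURE

### 4.1 The model

The bases are independent and Haar distributed. Independently of them, all coefficients are i.i.d. copies of $\lambda zw$, where $z$ and $w$ are independent and:

- $z$ equals $0$ with probability $p$ and $1$ with probability $\theta=1-p$;
- $w$ has a fixed symmetric law with unit variance, all moments finite, and no atom at zero;
- $\lambda=\theta^{-1/2}$ normalises the variance and does not affect the minima of (1).

Let $x\in\mathbb R^K$ denote one coefficient vector and $S=\theta K$ its expected number of nonzero entries. We let $K\to\infty$ in one of two regimes: either $p\in(0,1)$ is fixed, or $p\to1$ with $S\ge K^\delta$ for a fixed $\delta>0$. The numbers $L\ge2$ and $n_\ell\ge K$ may depend arbitrarily on $K$.

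An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(K^{-A})$ for every $A$. All our bounds are uniform in $L$ and the class sizes, so polynomially many such events may be intersected.

Let $r\ge4$ be the smallest even integer for which

$$\kappa:=\mathbb Ex_1^r-(r-1)!!\neq0.$$

It is finite by Theorem 5.2, and equals $4$ for large $K$ in the second regime. With $V=(2r-3)!!-((r-1)!!)^2$, define the *capacity*

$$L_*=\frac{[(r-1)\,(r-2)!!]^2}{V}\cdot\frac{p^2K^{r-2}}{\kappa^2}. \tag{3}$$

### 4.2 Main results

Define the *load* on class $\ell$ by

$$\Theta_\ell=\frac1{n_\ell^2}\sum_{j\ne\ell}\Big(\frac{\pi K}{2p^2}\,n_j+\frac{n_j^2}{L_*}\Big). \tag{4}$$

**Theorem 4.1** *There is a constant $C_0$, depending only on the law of $w$, such that for every fixed $0<\varepsilon<1$:*

*(a) if $\Theta_\ell\le1-\varepsilon$ and $n_\ell\ge C_0K/(\varepsilon p)^2$, then w.o.p. $\mathbf\Phi_\ell$ is sharp;*

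*(b) if $\Theta_\ell\ge1+\varepsilon$, then w.o.p. $\mathbf\Phi_\ell$ is not a local minimum of (1).*

**Theorem 4.2** *Suppose that all classes have size $n$ and that $L\ge K^\delta$ for a fixed $\delta>0$. Put*

$$\Theta^{O}=(L-1)\Big(\frac{(\pi-2)K}{4p^2n}+\frac1{2L_*}\Big).$$

*If $\Theta^O\le1-\varepsilon$, then w.o.p. $\mathbf\Phi_\ell$ is a strict local minimum among ONBs. If $\Theta^O\ge1+\varepsilon$, then w.o.p. it is not a local minimum among ONBs.*

Mixing the classes creates no further sharp ONBs.

**Proposition 4.3** *Suppose that $w$ has a density. For any $K\ge2$ and any class sizes, almost surely every sharp ONB equals some $\mathbf\Phi_\ell$ up to the order and signs of its atoms.*

### 4.3 Geometric insight

Consider class 1 and write $n=n_1$. In the basis $\mathbf\Phi_1$, a sample of class $\ell\ge2$ has coordinates $Q_\ell x$, where the matrices $Q_\ell=\mathbf\Phi_1^T\mathbf\Phi_\ell$ are independent and Haar distributed. Almost surely such a sample is either zero or has no zero coordinate. Hence

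$$D_k(v)=J_k(v)+\langle g_k,v\rangle, \tag{5}$$

where $J_k$ is the contribution of class 1 to (2), and

$$g_k=\sum_{\ell\ge2}g_k^\ell,\qquad g_k^\ell=\sum_{i\in\text{class }\ell}\operatorname{sign}(\tilde y^i_k)P_{e_k}\tilde y^i .$$

The term $J_k$ holds the atom in place. Its mean is $npF(v)$, where $F$ is the norm $F(v)=\mathbb E|\langle v,x\rangle|$.

The *crosstalk* $g_k$ pulls the atom away. Part of it is sampling noise, but part of it persists with unlimited data. If $u$ is the $k$-th row of $Q_\ell$, the persistent pull per sample is $Q_\ell b(u)$, where

$$b(u)=\mathbb E_x\big[\operatorname{sign}\langle u,x\rangle\,P_ux\big].$$

This vector would vanish for Gaussian $x$. The pulls of different classes point in independent directions, so their squared lengths add. The noise and the persistent pull give the two terms of (4).

### 4.4 Outline of the approach

Put $m=\sqrt{2/\pi}$ and $\beta=mp/\sqrt{L_*}$. Let $F^*$ be the norm dual to $F$. Call a vector $g\ne0$ *flat* if $\lambda\|g\|_\infty\le S^{-1/4}\|g\|$. Let $G$ be the matrix with rows $g_k$, and let $h_k$ be the rows of $H=(G-G^T)/2$. The appendix proves the following.

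**P1**

1. Uniformly over flat unit vectors $\omega$, we have $F(\omega)=m+o(1)$ and $F^*(\omega)\le1/m+o(1)$.
2. W.o.p., $|J_k(v)-npF(v)|\le C_1\sqrt{nK}\,F(v)$ for all $k$ and $v\perp e_k$. The constant $C_1$ depends only on the law of $w$.
3. For each deterministic unit vector $v\perp e_k$, w.o.p. $J_k(v)=npF(v)+o(n)$, with bounds uniform in $v$.

**P2** For $u$ uniform on the sphere, $\|b(u)\|$ concentrates at $\beta$, in the precise form (9).

**P3** W.o.p. every $g_k$ is flat and has norm $(1+o(1))\,mnp\sqrt{\Theta_1}$. In the setting of Theorem 4.2, the same holds for every $h_k$ with $\Theta^O$ in place of $\Theta_1$.

**Proof:** (Theorems 4.1 and 4.2). By (5), **P1** and **P3**, w.o.p. we have, for all $k$ and $v\perp e_k$,

$$D_k(v)\ge J_k(v)-F^*(g_k)F(v)\ge npF(v)\Big[1-\frac{C_1}{p}\sqrt{\frac Kn}-(1+o(1))\sqrt{\Theta_1}\Big].$$

This proves (a) with $C_0=16C_1^2$. The vector $\omega_k=g_k/\|g_k\|$ is independent of $X^1$ and w.o.p. flat. So w.o.p.

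$$D_k(-\omega_k)=mnp\big[1+o(1)-(1+o(1))\sqrt{\Theta_1}\big],$$

which proves (b).

For skew-symmetric $\Delta$ we have $\mathcal D(\Delta)=\sum_k[J_k(\Delta_k)+\langle h_k,\Delta_k\rangle]$. Both estimates apply to each bracket, with $h_k$ and $\Theta^O$ replacing $g_k$ and $\Theta_1$. If $\Theta^O\le1-\varepsilon$, then $K/(p^2n)\to0$, and the first estimate gives $\mathcal D(\Delta)>0$ for $\Delta\ne0$. If $\Theta^O\ge1+\varepsilon$, the second gives $\mathcal D(-H)<0$. Apply Lemma 3.1. ∎

## 5. QUALITATIVE BEHAVIOUR

The next statement justifies calling $L_*$ a capacity.

**Corollary 5.1** *Let $L\to\infty$ be bounded by a power of $K$.*

*(a) For classes of equal size, put*

$$\Theta=\frac{\pi KL^2}{2p^2N}+\frac L{L_*}.$$

*If $\Theta\le1-\varepsilon$, then w.o.p. all $L$ bases are sharp. If $\Theta\ge1+\varepsilon$, then w.o.p. none is a local minimum.*

*(b) Whatever the class sizes, w.o.p. at most $1+(1+\varepsilon)L_*$ of the bases are local minima.*

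**Proof:** In (a), $\Theta_\ell=(1-1/L)\Theta$, and $\Theta\le1$ implies $p^2n/K\to\infty$. In (b), w.o.p. every local minimum $\mathbf\Phi_\ell$ has $\Theta_\ell<1+\varepsilon$. This implies $\sum_jn_j^2<(1+(1+\varepsilon)L_*)n_\ell^2$. Sum over these $\ell$. ∎

The critical number of samples is therefore

$$N\sim\frac\pi2\cdot\frac{K\,(p/L)^{-2}}{1-L/L_*}.$$

The numerator is what [6] suggests for a matrix whose proportion of zeros is $p/L$. The denominator comes from the structure of the other classes. Formula (3) gives the following values.

| law of $w$ | $L_*$ |
|---|---|
| Gaussian | $\frac23S^2$ |
| Laplacian | $\frac23\,p^2S^2/(1+p)^2$ |
| $\pm1$, with $p\neq\frac23$ | $6p^2S^2/(3p-2)^2$ |
| $\pm1$, with $p=\frac23$ | $\frac{20}9S^4$ |

For Gaussian $w$ the capacity depends only on $S$, and *less* sparse signals allow more bases, because they look more Gaussian from a generic direction. Theorem 4.1 also covers rare classes. With two classes and enough data, the smaller class keeps its basis exactly down to the ratio $n_1/n_2\sim L_*^{-1/2}$. In the Gaussian case this is $\sqrt{3/2}/S$.

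The last line of the table shows that the law of $w$ can change the exponent $r-2$ of the capacity. The next theorem says how far. Put $p_j=(2j)!!/(2j+1)!!$ for $j\ge0$, giving the sequence $1,\frac23,\frac8{15},\frac{16}{35},\dots$

**Theorem 5.2** *For fixed $p\in(0,1)$, the largest value of $r-2$ over all admissible laws of $w$ is $4j+2$ if $p_{j+1}<p<p_j$, and $4j$ if $p=p_j$. It is attained by a finitely supported law.*

Thus the capacity is always of order $K^2$ when $p>\frac23$. It can reach order $K^4$ at $p=\frac23$ and order $K^6$ just below. By Wallis' formula $p_j^2\sim\pi/(4j)$, so the best exponent is asymptotic to $\pi/p^2$ as $p\to0$.

## 6. CONCLUSION

A single $\ell^1$ criterion can have polynomially many generating bases as exact local minima, and (4) decides which ones it keeps. When $w$ has a density, no other ONB is sharp.

The results concern exact local identifiability of bases in random position. They do not bound the basins of attraction, and they do not exclude a local minimum close to $\mathbf\Phi_\ell$ beyond the threshold. It also remains open for which $L$ the global minimum is one of the generating bases.

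## A. PROOFS

Write $Z=O_*(a)$ if, for every $q\ge2$, we have $\|Z\|_{L^q}\le C_qa$ once $K\ge K_0(q)$. The constants may depend on $\delta$, on the law of $w$ and, in the first regime, on $p$. Since $S$ is at least a power of $K$, Markov's inequality then gives $|Z|\le S^ca$ w.o.p. for every $c>0$. Likewise, the maximum of $K$ variables which are uniformly $O_*(a)$ is $O_*(S^ca)$.

We use two standard inequalities. For martingale differences $d_i$ in a Euclidean space, Burkholder's inequality [2] and Minkowski's inequality give

$$\Big\|\sum d_i\Big\|_{L^q}\le C_q\Big(\sum\|d_i\|_{L^q}^2\Big)^{1/2}, \tag{6}$$

with $C_q$ independent of the dimension. For independent centred scalars, Rosenthal's inequality [14] bounds the same norm by $C_q[(\sum\mathbb Ed_i^2)^{1/2}+(\sum\mathbb E|d_i|^q)^{1/q}]$.

Since $\mathbb E|x_1|^q\le C_q\lambda^{q-2}$ and $\lambda^2=K/S$, these give, for unit vectors $v$,

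$$\langle v,x\rangle=O_*(\lambda),\qquad\|x\|^2=K\big(1+O_*(S^{-1/2})\big). \tag{7}$$

**Lemma A.1** *Let $\xi_i$ be independent centred vectors with $\|\xi_i\|=O_*(a_i)$ and $\langle\xi_i,v\rangle=O_*(\eta a_i)$, uniformly in $i$ and in unit vectors $v$. Put $a^2=\sum a_i^2$. Then*

$$\Big\langle\sum\xi_i,v\Big\rangle=O_*(\eta a),\qquad\Big\|\sum\xi_i\Big\|^2=\sum\|\xi_i\|^2+O_*(\eta a^2).$$

**Proof:** The first claim follows from (6), which also shows that every partial sum is $O_*(a)$. By conditioning on the past, the martingale differences $\langle\xi_i,\sum_{j<i}\xi_j\rangle$ are $O_*(\eta a_ia)$. Apply (6) to them. ∎

### A.1 The restoring term

**Proof:** (of **P1**). *Part 1.* Let $\gamma$ be standard normal and $W=\langle\omega,x\rangle$. The central limit theorem in Wasserstein distance [3, Theorem 3.1] gives, for Lipschitz $f$,

$$|\mathbb Ef(W)-\mathbb Ef(\gamma)|\le C\operatorname{Lip}(f)\sum_j\mathbb E|\omega_jx_j|^3\le C'\operatorname{Lip}(f)S^{-1/4}.$$

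In particular $F(\omega)=m+o(1)$.

Fix $M>0$, let $\phi(t)=\tanh(Mt)$, and put $y=\mathbb E[\phi(W)x]$. Since $|\phi|\le1$, we have $F^*(y)\le1$. Expanding $\phi$ around $W-\omega_jx_j$, which is independent of $x_j$, gives

$$y_j=\omega_j\mathbb E\phi'(W-\omega_jx_j)+O_M(\lambda\omega_j^2)=\omega_j\big(\mathbb E\phi'(\gamma)+O_M(S^{-1/4})\big).$$

The norm $F^*$ is invariant under sign changes of the coordinates, so it is monotone in their absolute values. Hence $F^*(\omega)\le1/\mathbb E\phi'(\gamma)+o(1)$. Finally, $\mathbb E\phi'(\gamma)=\mathbb E\gamma\phi(\gamma)\to m$ as $M\to\infty$.

*Part 2.* We first show that, with $C_w=2/\mathbb E|w|$,

$$F^*(y)\le C_w\max(\|y\|,\lambda\|y\|_\infty). \tag{8}$$

Let $v_z$ be the restriction of $v$ to the random support of $x$. Jensen's and Khintchine's inequalities give $F(v)\ge2^{-1/2}\lambda\,\mathbb E|w|\,\mathbb E\|v_z\|$. Suppose that $\|y\|\le1$ and $\|y\|_\infty^2\le\theta$. By Cauchy–Schwarz, and then Jensen's inequality conditionally on $z_j=1$,

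$$\mathbb E\|v_z\|\ge\sum_j\mathbb E\frac{z_j|v_jy_j|}{\|y_z\|}\ge\sum_j\frac{\theta|v_jy_j|}{\sqrt{y_j^2+\theta}}\ge\sqrt{\theta/2}\,\langle v,y\rangle,$$

with the convention $0/0=0$. This proves (8).

Let $\Sigma$ be the sum of the columns of $X^1$. Lemma A.1 and (7) give $\|\Sigma\|=\sqrt{nK}(1+O_*(S^{-1/2}))$. As $n\ge\lambda^2$, Rosenthal's inequality shows that each coordinate of $\Sigma$ is $O_*(\sqrt n)$. Therefore $\lambda\|\Sigma\|_\infty=O_*(S^{-1/4}\sqrt{nK})$, and (8) gives

$$F^*(\Sigma)\le C_w\sqrt{nK}\,\big(1+O_*(S^{-1/4})\big).$$

Let $U$ be the supremum of $|J_k(v)-npF(v)|$ over $v\perp e_k$ with $F(v)\le1$. Given the samples, each summand of $J_k$ is a 1-Lipschitz function of $\langle v,x^i\rangle$ which vanishes at zero. Symmetrisation and contraction [11, Lemma 6.3 and Theorem 4.12], together with the symmetry of $x$, give

$$\mathbb Ef(U)\le\mathbb Ef\big(4F^*(\Sigma)\big)$$

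for every convex nondecreasing $f\ge0$. Taking $f(t)=(t-4C_w\sqrt{nK})_+^q$ shows that $(U-4C_w\sqrt{nK})_+=O_*(S^{-1/4}\sqrt{nK})$. Part 2 follows with $C_1=5C_w$.

*Part 3.* By (6) and (7), the deviation is $O_*(\lambda\sqrt n)$, and $\lambda\sqrt n\le nS^{-1/2}$. ∎

### A.2 The persistent pull

Put $\tau=(-1)^{r/2-1}\kappa/(r-1)!$ and $\sigma=\tau m\,(r-3)!!$. By (3), $\beta^2=\sigma^2VK^{2-r}$. In both regimes $\beta$ is of order $S^{1-r/2}$. The precise form of **P2** is

$$b(u)=\sigma P_uu^{r-1}+O_*(\beta S^{-1/4}),\qquad\|b(u)\|^2=\beta^2\big(1+O_*(S^{-1/4})\big). \tag{9}$$

**Proof:** (of **P2**). Write $u=\zeta/\|\zeta\|$ with $\zeta\sim\mathcal N(0,I/K)$. Let $\chi(s)=\mathbb E\cos(sx_1)$, and put

$$\Pi(t)=\prod_i\chi(t\zeta_i),\qquad\Pi_j(t)=\prod_{i\ne j}\chi(t\zeta_i),\qquad T=e^{\sqrt S}.$$

*Step 1: expansion of $\chi$.* The number $\mathbb Ex_1^{2k+2}-(2k+1)\mathbb Ex_1^{2k}$ vanishes for $2k+2<r$ and equals $\kappa$ for $2k+2=r$. Taylor's formula for the sine and cosine therefore gives $-\chi'(s)-s\chi(s)=\tau s^{r-1}+O(\lambda^r|s|^{r+1})$ for all real $s$. Since $|1-\chi(s)|\le s^2/2$, we obtain

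$$-\chi'(s)=(s+\tau s^{r-1})\chi(s)+e(s),\qquad|e(s)|\le C\lambda^r|s|^{r+1}. \tag{10}$$

*Step 2: decay of the products.* We have $|x_1-x_2|\ge\lambda$ with probability at least $p\theta\,\mathbb P(|w|\ge1)\ge c\theta$. Thus

$$\mathbb E\chi(t\zeta_1)^2=\mathbb E\exp\Big(-\frac{t^2(x_1-x_2)^2}{2K}\Big)\le1-c\theta\big(1-e^{-t^2/(2S)}\big).$$

Independence and $|\chi|\le1$ now give

$$\|\Pi(t)\|_{L^q}\le\|\Pi_j(t)\|_{L^q}\le\exp\big(-c'\min(t^2,S)/q\big). \tag{11}$$

By the choice of $T$, the integral over $[0,T]$ of this bound, or of its square root, against any fixed polynomial stays bounded as $K\to\infty$.

Moreover $|\chi(s)-e^{-s^2/2}|\le C\lambda^2s^4$, so

$$|\Pi(t)-e^{-t^2/2}|\le C\lambda^2t^4\sum_j\zeta_j^4+t^2\big|\|\zeta\|^2-1\big|=O_*\big((1+t^4)S^{-1/2}\big).$$

Set $I_k=\frac2\pi\int_0^Tt^k\Pi(t)\,dt$. Bound $\|\Pi(t)-e^{-t^2/2}\|_{L^q}$ by the geometric mean of the last estimate and the one supplied by (11), and integrate. Since $\frac2\pi\int_0^\infty t^{r-2}e^{-t^2/2}dt=m\,(r-3)!!$, this yields

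$$I_{r-2}=m\,(r-3)!!+O_*(S^{-1/4}). \tag{12}$$

*Step 3: Fourier representation.* We use

$$\operatorname{sign}(s)=\frac2\pi\int_0^T\frac{\sin ts}t\,dt+O\Big(\min\Big(1,\frac1{T|s|}\Big)\Big)$$

and $\mathbb E_x[x_j\sin(t\langle\zeta,x\rangle)]=-\chi'(t\zeta_j)\Pi_j(t)$. With (10), these give

$$\mathbb E_x[\operatorname{sign}\langle\zeta,x\rangle\,x]=I_0\zeta+\tau I_{r-2}\zeta^{r-1}+E+\rho. \tag{13}$$

Here $E_j=\frac2\pi\int_0^Te(t\zeta_j)\Pi_j(t)\,dt/t$, and $\rho$ is the truncation error.

By (10) and (11), $E_j=O_*(\lambda^rK^{-(r+1)/2})$. Hence $\|E\|=O_*(S^{-r/2})=O_*(\beta/S)$.

For fixed $x\ne0$, the variable $\langle\zeta,x\rangle$ has density at most $\sqrt K/\|x\|$. Consequently

$$\mathbb E_\zeta\min\Big(1,\frac1{T|\langle\zeta,x\rangle|}\Big)^q\le\frac{C\sqrt K}{T\|x\|}.$$

Minkowski's inequality gives $\|\rho\|_{L^q}\le C\sqrt K\,T^{-1/q}$, which is smaller than every power of $1/K$.

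*Step 4: projection.* Applying $P_u$ to (13) removes the term $I_0\zeta$. Concentration of the empirical moments of $\sqrt K\zeta$ gives $\|\zeta\|=1+O_*(K^{-1/2})$ and

$$\|P_uu^{r-1}\|^2=\sum_ju_j^{2r-2}-\Big(\sum_ju_j^r\Big)^2=K^{2-r}\big(V+O_*(K^{-1/2})\big).$$

Together with (12), this proves (9). ∎

### A.3 The crosstalk

**Proof:** (of **P3**). Put $a_\ell^2=Kn_\ell+\beta^2n_\ell^2$ and $a^2=\sum_{\ell\ge2}a_\ell^2$. By (4), $a^2=(mnp)^2\Theta_1$.

*One class.* Let $u$ be the $k$-th row of $Q_\ell$ and let $x^i$ be the columns of $X^\ell$. Then

$$\|g_k^\ell\|=\Big\|n_\ell b(u)+\sum_i\xi_i\Big\|,\qquad\xi_i=\operatorname{sign}\langle u,x^i\rangle P_ux^i-b(u).$$

Given $u$, the $\xi_i$ are independent and centred, and $\|b(u)\|\le1$. For almost every $u$, the sign is almost surely nonzero unless $x^i=0$. So (7) gives $\|\xi_i\|^2=K(1+O_*(S^{-1/2}))$ and $\langle\xi_i,v\rangle=O_*(S^{-1/2}\sqrt K)$, uniformly in $u$.

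Apply Lemma A.1 conditionally on $u$. Its second claim controls $\|\sum\xi_i\|^2$, and its first controls the cross term with $b(u)$. With (9) we obtain

$$\|g_k^\ell\|^2=a_\ell^2\big(1+O_*(S^{-1/4})\big). \tag{14}$$

*All classes.* Multiplying $Q_\ell$ on the left by orthogonal maps which fix $e_k$ shows that the law of $g_k^\ell$ is rotation invariant in $e_k^\perp$. So $g_k^\ell$ is centred and $\langle g_k^\ell,v\rangle=O_*(a_\ell/\sqrt K)$ for unit $v$.

Lemma A.1 and (14) now give $\|g_k\|^2=a^2(1+O_*(S^{-1/4}))$, and every coordinate of $g_k$ is $O_*(a/\sqrt K)$. Thus w.o.p. $\lambda\|g_k\|_\infty\le S^{-3/8}a$, and $g_k$ is flat.

*The skew part.* Now let all sizes equal $n$. Let $G^\ell$ have rows $g_k^\ell$, and let $h_k^\ell$ be the rows of its skew-symmetric part. Their entries are $O_*(a_\ell/\sqrt K)$.

Multiplying $Q_\ell$ on the left by diagonal sign matrices shows that the law of $h_k^\ell$ is invariant under all sign changes of its coordinates. These coordinates are therefore martingale differences, and (6) gives $\langle h_k^\ell,v\rangle=O_*(a_\ell/\sqrt K)$. Apply Lemma A.1, and then (6) to the variables $\|h_k^\ell\|^2-\mathbb E\|h_k^\ell\|^2$. The coordinates of $h_k$ are $O_*(a/\sqrt K)$, and

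$$\|h_k\|^2=(L-1)\,\mathbb E\|h_k^\ell\|^2+O_*\big(a^2(K^{-1/2}+L^{-1/2})\big). \tag{15}$$

It remains to compute

$$\mathbb E\|h_k^\ell\|^2=\tfrac12\mathbb E\|g_k^\ell\|^2-\tfrac12(K-1)\,\mathbb E[G^\ell_{12}G^\ell_{21}].$$

Let $u,u'$ be the first two rows of $Q_\ell$ and let $y=Q_\ell x$. Separating equal and distinct samples gives

$$\mathbb E[G^\ell_{12}G^\ell_{21}]=n\,\mathbb E|y_1y_2|+n(n-1)\,\mathbb E\big[\langle b(u),u'\rangle\langle b(u'),u\rangle\big]. \tag{16}$$

The vector $y$ is rotation invariant with $\mathbb E\|y\|^2=K$, so $\mathbb E|y_1y_2|$ has its Gaussian value $2/\pi$.

We show that the last expectation in (16) is $o(\beta^2/K)$. Given $u$, the vector $u'$ is uniform on the sphere of $u^\perp$. By (9) and Cauchy–Schwarz, replacing $b$ by its leading term changes the expectation by $o(\beta^2/K)$.

Put $f=P_uu^{r-1}$ and write $u'=\xi/\|\xi\|$, with $\xi$ standard Gaussian in $u^\perp$. Homogeneity and Gaussian integration by parts give

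$$\mathbb E\big[\langle f,u'\rangle\langle u'^{\,r-1},u\rangle\,\big|\,u\big]=\frac{(r-1)!!}{\mathbb E\|\xi\|^r}\sum_ju_jf_j(1-u_j^2)^{r/2-1}.$$

Since $\sum_ju_jf_j=0$, the absolute value is at most $CK^{-r/2}\|u^3\|\|f\|=O_*(K^{-r})$. After multiplication by $\sigma^2$, its mean is $O(\beta^2/K^2)$, as required.

We conclude that

$$(L-1)\,\mathbb E\|h_k^\ell\|^2\sim\frac{L-1}2\Big[\Big(1-\frac2\pi\Big)Kn+\beta^2n^2\Big]=(mnp)^2\Theta^O.$$

This is of order $a^2$. Since $L\ge K^\delta$, the norm estimate follows from (15), and flatness follows as for $g_k$. ∎

### A.4 No other sharp ONBs

**Proof:** (Proposition 4.3). Let $\mathbf\Psi$ be a sharp ONB with atoms $\psi_k$. Since $D_k(v)+D_k(-v)>0$ for all nonzero $v\perp e_k$, each $\psi_k$ is orthogonal to $K-1$ linearly independent samples $y^i$, $i\in\Omega_k$.

Fix the supports of the coefficients, the determinants of the bases and the sets $\Omega_k$. There are finitely many choices. The remaining parameters have an absolutely continuous law on a connected analytic manifold.

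The generalised cross product $\nu_k$ of the samples in $\Omega_k$ is an analytic function of these parameters. So each $\langle\nu_j,\nu_k\rangle$ vanishes either identically or only on a null set. Almost surely, therefore, if the normals $\psi_k=\pm\nu_k/\|\nu_k\|$ are orthogonal, they remain orthogonal under every small change of the parameters. Almost surely, too, no two nonzero samples of different classes are orthogonal, and the same holds for atoms.

First rotate $\mathbf\Phi_\ell$ alone, at unit speed, in the plane of $\psi_j$ and $\psi_k$, taking $\psi_k$ towards $\psi_j$. The other normals do not move, since their hyperplanes are invariant. Orthogonality then forces $\dot\psi_k=t\psi_j$ for some $t$. Differentiating $\langle\psi_k,y^i\rangle=0$ gives

$$\big(t-\mathbf 1[i\in\text{class }\ell]\big)\langle\psi_j,y^i\rangle=0,\qquad i\in\Omega_k.$$

As $j\neq k$ and $\ell$ are arbitrary, samples in $\Omega_k$ from different classes would have disjoint supports in $\mathbf\Psi$ and would be orthogonal. So $\Omega_k$ lies within one class.

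Next vary one nonzero coefficient of a sample $i\in\Omega_k$, so that $\dot y^i=\varphi$ is an atom in its support. The normals $\psi_j$ with $i\notin\Omega_j$ do not move. Hence $\dot\psi_k$ lies in the span of the $\psi_j$ with $i\in\Omega_j$, all of which are orthogonal to $y^i$. It follows that $\langle\psi_k,\varphi\rangle=-\langle\dot\psi_k,y^i\rangle=0$.

Thus $\psi_k$ is orthogonal to at least $K-1$ atoms of one basis, and equals the remaining atom up to sign. Since the $\psi_k$ are mutually orthogonal, they all come from the same basis. ∎

### A.5 The best exponent

**Proof:** (Theorem 5.2). This is an application of Christoffel numbers and Gaussian quadrature [15, Chapter III]. The orthonormal Hermite polynomial of degree $2i$ has squared value $(2i-1)!!/(2i)!!$ at zero, and those of odd degree vanish there. These values sum to $1/p_j$ over $0\le i\le j$. By Cauchy–Schwarz,

$$p_jf(0)^2\le\mathbb Ef(\gamma)^2\qquad\text{whenever }\deg f\le2j+1, \tag{17}$$

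with equality for an even polynomial $R_j$ of degree $2j$ satisfying $R_j(0)=1$.

*Upper bounds.* If the moments of $x_1$ are Gaussian up to order $4j$, then $p\le\mathbb ER_j(x_1)^2=p_j$. Hence $p>p_{j+1}$ implies $r\le4j+4$. Since $p_j\to0$, this also shows that $r$ is finite.

If $p=p_j$ and $r>4j$, equality forces $x_1R_j(x_1)=0$ almost surely. The polynomial $t^2R_j(t)^2$, of degree $4j+2$, then distinguishes $x_1$ from $\gamma$. So $r\le4j+2$.

*Attainment.* For $p=p_j$, take the Gauss–Hermite rule with $2j+1$ nodes as the law of $x_1$. It is symmetric, has mass $p_j$ at zero, and is exact up to degree $4j+1$.

For $p<p_j$, consider the functional $\mathcal M(f)=\mathbb Ef(\gamma)-pf(0)$. By (17), $\mathcal M(f^2)>0$ for every nonzero $f$ of degree at most $2j+1$. So $\mathcal M$ has a Gaussian quadrature rule with $2j+2$ distinct real nodes and positive weights, exact up to degree $4j+3$. The rule is symmetric and has an even number of nodes, so zero is not a node. Adding mass $p$ at zero gives a law for $x_1$ with $r\ge4j+4$.

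In both cases, let $w$ have the law of $\sqrt\theta\,x_1$ conditioned on $x_1\ne0$. ∎
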